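# Limits of equivalent kriging for periodic Matérn fields at uniformly random sites

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equivalent kernel; Kriging; Large deviations; Lower bound; Nugget effect

## Abstract

Equivalent kriging replaces the kriging weights by a fixed kernel and corrects for irregular sites with a series of remainder terms. We determine how far this correction can be taken for a periodic Matérn covariance of any smoothness $\nu$, in any dimension $d$, with $n$ independent uniform sites and Gaussian noise. The series converges above a critical nugget and diverges below it. The critical nugget is asymptotic to a constant times $n^{-2\nu/d}(\log n)^{1+2\nu/d}$, and we identify the constant. For bounded nuggets of at least this order, and $J$ remainder terms with $\log n\ll J\le n^{o(1)}$, we find the exact factor by which each term changes the error. In the same range we prove a sharp lower bound for every linear combination of the terms, including combinations chosen after seeing the data, such as conjugate gradients. With a fixed nugget, the best possible gain over the original series is a factor of two per term.

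## 1. Introduction

Kriging a large spatial dataset requires the solution of a dense linear system, and much of modern geostatistics is concerned with avoiding that cost. One approach descends from the equivalent kernels of spline theory (Silverman, 1984; Nychka, 1995). Kleiber and Nychka (2015) approximate the kriging weights by a kernel that depends only on the limiting distribution of the sites, and then add remainder terms to account for the actual network. They point out that the method needs a nugget effect, and their examples suggest that less regular networks need more terms. This leaves two questions. How large must the nugget be, and could the same terms be put to much better use?

Earlier work gives sufficient conditions. Kleiber and Nychka control the series in the plane through the Kolmogorov distance between the empirical and limiting site distributions. For random sites their condition requires order $\sqrt n$ observations within a kernel bandwidth. Operator concentration inequalities reduce this to a logarithmic number (Tropp, 2012), and related conditions are standard for kernel ridge regression (Fischer and Steinwart, 2020; Hou and Li, 2026). Cheng et al. (2023) use the same kind of expansion to bound the risk for finite rank kernels. These results do not locate the point at which the series fails, or limit what a reweighted series can do.

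We answer both questions for the periodic Matérn model with uniformly random sites. Proposition 3 gives the critical nugget with its exact constant. Proposition 4 gives matching upper and lower bounds for the best linear combination of up to $n^{o(1)}$ remainder terms, for bounded nuggets of at least the critical order. Both follow from a description of the spectrum of the remainder operator.

Our treatment of the spectral edges follows the theory of random Schrödinger operators. Division into boxes is due to Gärtner and König (2000), and Hsu and Labbé (2021) give a recent example of its use with local large deviations. Exponential variational problems for Poisson disorder appear in Friedberg and Luttinger (1975). The link between spectral intervals and Chebyshev rates is also classical (Driscoll et al., 1998). The edges alone give no lower bound, however, because a reweighting can cancel isolated eigenvalues and ignore those absent from the data. Most of our work goes into excluding these two possibilities.

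### 1.1. Kriging and the remainder series

Suppose that $Y_i=Z(\mathbf s_i)+\varepsilon_i$ for $i=1,\dots,n$. The sites are independent draws from the uniform distribution $F$ on the unit torus, with empirical distribution $F_n$. The errors are independent $N(0,\tau^2)$ variables. The field $Z$ is mean zero Gaussian with the periodized Matérn covariance

$$
k(\mathbf s)=c_0\sum_{\boldsymbol\omega\in2\pi\mathbb Z^d}\frac{e^{i\boldsymbol\omega\cdot\mathbf s}}{(a^2+|\boldsymbol\omega|^2)^m},\qquad m=\nu+\frac d2,\qquad c_0=\frac{\sigma^2(4\pi)^{d/2}\Gamma(m)a^{2\nu}}{\Gamma(\nu)}.
$$

Sites, errors and field are independent. The parameters $a,\sigma,\nu>0$ are fixed, while the nugget $\tau^2$ may depend on $n$.

Let $\langle\cdot,\cdot\rangle$ be the inner product with reproducing kernel $k$, and put $\lambda=\tau^2/n$. The equivalent kernel $G_\lambda$ is the reproducing kernel for

$$
\langle u,v\rangle_\lambda=\int uv\,dF+\lambda\langle u,v\rangle. \tag{1}
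$$

The equivalent kriging predictor and the remainder operator are

$$
\hat Z_{EK}=\frac1n\sum_iG_\lambda(\cdot,\mathbf s_i)Y_i,\qquad
\mathscr R_nu=\int G_\lambda(\cdot,\mathbf t)u(\mathbf t)\,d(F-F_n)(\mathbf t).
$$

We write $A=-\mathscr R_n$, so that $\langle Au,v\rangle_\lambda=\int uv\,d(F_n-F)$. This operator is compact and self-adjoint. Its eigenvalues exceed $-1$, since $\langle u+Au,u\rangle_\lambda=\int u^2dF_n+\lambda\langle u,u\rangle$.

The kriging predictor $\hat Z$ minimizes $n^{-1}\sum_i(Y_i-u(\mathbf s_i))^2+\lambda\langle u,u\rangle$, and therefore solves

$$
(1+A)\hat Z=\hat Z_{EK}. \tag{2}
$$

Kleiber and Nychka expand the kriging weight function as

$$
w_n(\mathbf s,\mathbf t)=\sum_{j\ge0}\big(\mathscr R_n^jG_\lambda(\cdot,\mathbf t)\big)(\mathbf s). \tag{3}
$$

We study the error left by $J$ remainder terms, and the error of their best combination:

$$
e_J=\Big\|\hat Z-\sum_{j=0}^J\mathscr R_n^j\hat Z_{EK}\Big\|_{L^2(F)},\qquad
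e_J^*=\min_{\beta_0,\dots,\beta_J\in\mathbb R}\Big\|\hat Z-\sum_{j=0}^J\beta_j\mathscr R_n^j\hat Z_{EK}\Big\|_{L^2(F)}.
$$

The square of each is the excess integrated mean squared error over kriging, given the data. The minimizing coefficients may depend on both the sites and the observations.

## 2. Characterizing the remainder operator

The equivalent kernel has bandwidth $h=(\lambda/c_0)^{1/(2m)}$. Put

$$
V=h^{-d},\qquad N=n/V,\qquad r_n=\frac{\log V}{N}.
$$

The domain holds $V$ regions of bandwidth size, each with $N$ sites on average. The ratio $r_n$ governs how atypical the worst region will be.

**LS assumption.** The nugget satisfies the *logarithmic sampling* (LS) assumption if, for some constants $c,C>0$,

$$
c\,n^{-2\nu/d}(\log n)^{1+2\nu/d}\le\tau^2\le C.
$$

Under this assumption $r_n$ is bounded, $N\to\infty$ and $\log V\asymp\log n$.

For real functions on $\mathbb R^d$, let $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$ and

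$$
\|u\|_*^2=(2\pi)^{-d}\int(1+|\xi|^{2m})|\hat u(\xi)|^2d\xi .
$$

With $\psi(x)=e^x-1-x$, define for $r>0$

$$
t_\pm(r)=\sup_{\|u\|_*=1}\ \inf_{\theta>0}\ \frac1\theta\Big\{r+\int\psi(\pm\theta u^2)\Big\}. \tag{4}
$$

The function $t_+$ measures the effect of local excesses of sites, and $t_-$ that of local shortages.

**Lemma 1.** *The functions $t_\pm$ have the following properties.*

*(a) They are continuous and nondecreasing, with $0<t_-\le t_+$ and $t_-<1$. The function $t_+$ is strictly increasing.*

*(b) As $r\to0$, $t_\pm(r)\sim\sqrt{2\kappa r}$, where $\kappa=\sup_{\|u\|_*=1}\int u^4$.*

*(c) As $r\to\infty$, $t_+(r)\asymp r/\log r$ and $1-t_-(r)\asymp r^{-2m/d}$.*

*(d) The unique solution of $t_+(r)=1$ is*

$$
r_*=\inf_{u\ne0}\ \sup_{\theta>0}\Big\{\theta\|u\|_*^2-\int\psi(\theta u^2)\Big\}. \tag{5}
$$

Abbreviate $t_\pm=t_\pm(r_n)$, and for $0<\delta<1/4$ set

$$
I=[-t_-,t_+],\qquad I^\delta=(1+\delta)I,\qquad
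I_\delta=[-(1-\delta)t_-,-\delta t_-]\cup[\delta t_+,(1-\delta)t_+].
$$

The spectrum of $A$ fills $I$, and does so at a fine resolution.

**Proposition 2.** *In the model of Section 1.1, suppose the LS assumption holds. Fix $\delta\in(0,1/4)$, and let $\eta_n\to0$ with $\log(1/\eta_n)=o(\log n)$. With probability tending to one,*

*(a) the spectrum of $A$ is contained in $I^\delta$;*

*(b) every point of $I_\delta$ is within $\eta_n\sqrt{r_n}$ of an eigenvalue of $A$.*

*In particular, $\|\mathscr R_n\|/t_+(r_n)\to1$ in probability.*

The proofs of all numbered results are in the Appendix.

## 3. Limits of equivalent kriging

### 3.1. The critical nugget

For a given network, define $\tau_c^2=\inf\{\tau^2>0:\|\mathscr R_n\|<1\}$, with the operator norm induced by (1).

**Proposition 3.** *Consider the model of Section 1.1.*

*(a) If $\tau^2>\tau_c^2$, then (3) converges uniformly and $e_J\to0$ as $J\to\infty$. If $\tau^2<\tau_c^2$, then (3) diverges at $\mathbf s=\mathbf t=\mathbf s_i$ for some $i$, and almost surely $e_J\not\to0$.*

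*(b) As $n\to\infty$,*

$$
\frac{\tau_c^2}{c_0\,n^{-2\nu/d}\,(r_*^{-1}\log n)^{1+2\nu/d}}\longrightarrow1\quad\text{in probability}. \tag{6}
$$

*(c) Suppose instead that $F$ is uniform on $[0,1]^d$, that $k$ is the ordinary Matérn covariance, and that $G_\lambda$ is defined by (1). Then (a) still holds, and for each $\epsilon>0$ the ratio in (6) exceeds $1-\epsilon$ with probability tending to one.*

Boundedness of $\mathscr R_n$, the hypothesis stated in Proposition 2 of Kleiber and Nychka (2015), is therefore not enough for (3). The failure comes from chance clusters of sites, since gaps cannot push an eigenvalue of $A$ down to $-1$.

Their quantitative condition, on the other hand, is far from necessary. In the plane their Proposition 3 needs $\delta_n<1$, where $\delta_n$ is at least $G_\lambda(\mathbf s,\mathbf s)\sup|F-F_n|$. For random sites this product has order $V/\sqrt n$. The condition thus requires a nugget of order at least $n^{(1-\nu)/2}$, whereas the true threshold has order $n^{-\nu}(\log n)^{1+\nu}$.

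### 3.2. Reweighted remainder terms

A divergent series can be damped, and a convergent one can be accelerated. Our main result gives the limit of all such modifications. Define

$$
\gamma(r)=\frac{\sqrt{1+t_+(r)}-\sqrt{1-t_-(r)}}{\sqrt{1+t_+(r)}+\sqrt{1-t_-(r)}}.
$$

**Proposition 4.** *In the model of Section 1.1, suppose the LS assumption holds, and let $\log J_n=o(\log n)$. There is a constant $C=C(d,\nu)$ with the following property. For each $\epsilon\in(0,1)$, with probability tending to one, simultaneously for $0\le J\le J_n$,*

$$
n^{-C}\{(1-\epsilon)t_+(r_n)\}^{J+1}\le e_J\le n^{C}\{(1+\epsilon)t_+(r_n)\}^{J+1},
$$

$$
n^{-C}\{(1-\epsilon)\gamma(r_n)\}^{J+1}\le e_J^*\le n^{C}\{(1+\epsilon)\gamma(r_n)\}^{J+1}.
$$

*The last upper bound is attained with nonrandom coefficients. If also $J_n/\log n\to\infty$, then in probability*

$$
\frac{(e_{J_n})^{1/J_n}}{t_+(r_n)}\to1,\qquad \frac{(e^*_{J_n})^{1/J_n}}{\gamma(r_n)}\to1. \tag{7}
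$$

The lower bound concerns data drawn from the model, not a worst-case dataset. It covers damping, extrapolation and conjugate gradients applied to (2) from a zero start, since all of these produce linear combinations of the remainder terms. In the range of (7), none of them improves on the rate of a Chebyshev combination fixed before the sites are drawn.

## 4. Illustrations

### 4.1. One-dimensional process

Take $d=1$ and $\nu=1/2$, the exponential model, for which $m=1$ and $c_0=2a\sigma^2$. Let $U(y)=1+2y^2-e^{y^2}$, and let $y_0\approx1.121$ be its positive root. The expression in braces in (5) is $E(\sqrt\theta\,u)$, where $E(u)=\int\{(u')^2+U(u)\}$.

Given $u\ne0$, choose $\theta$ so that $v=\sqrt\theta\,u$ has $\|v\|_\infty=y_0$. Then $U(v)\ge0$ and $v$ vanishes at infinity, so

$$
E(v)\ge2\int|v'|\sqrt{U(v)}\ge4\int_0^{y_0}\sqrt{U(y)}\,dy.
$$

Equality holds for the solution of $2v''=U'(v)$ with $v(0)=y_0$ and $v'(0)=0$, which satisfies $(v')^2=U(v)$ and decays exponentially. This $v$ is a critical point of $E$, so the concave function $\theta\mapsto E(\sqrt\theta\,v)$ is largest at $\theta=1$. Hence

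$$
r_*=4\int_0^{y_0}\sqrt{1+2y^2-e^{y^2}}\,dy\approx1.816,\qquad
\tau_c^2\sim\frac{2a\sigma^2(\log n)^2}{r_*^2\,n}.
$$

For comparison, using only $\|u\|_\infty^2\le1/2$ and $\int u^2\le1$ in (5) gives $r_*\ge2(2\log2-1)\approx0.773$. This is the exponent of the matrix Chernoff inequality, and it overstates the critical nugget by a factor of about $5.5$.

### 4.2. A fixed nugget

If $\tau^2$ is fixed, then $r_n\to0$. Lemma 1(b) gives

$$
t_+(r_n)\sim\Big(\frac{2\kappa\log h^{-d}}{nh^d}\Big)^{1/2},\qquad \gamma(r_n)\sim\tfrac12t_+(r_n).
$$

In the sense of (7), the best reweighting improves on the original series by exactly a factor of two per term, whatever the dimension and smoothness.

### 4.3. Nuggets below the critical value

If $r_n\to r>r_*$, the original series diverges, but $\gamma(r)<1$ and a reweighted series still converges. By Proposition 4, for fixed $K>C$, the number of terms needed to reach error $n^{-K}$ lies between

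$$
(K-C-o(1))\frac{\log n}{\log(1/\gamma(r))}\quad\text{and}\quad(K+C+o(1))\frac{\log n}{\log(1/\gamma(r))}.
$$

Lemma 1(c) gives $1/\log(1/\gamma(r))\asymp r^{1+\nu/d}/\sqrt{\log r}$ as $r\to\infty$. The cost of having few sites per bandwidth thus grows faster for smoother fields.

## 5. Discussion

For periodic Matérn fields at uniformly random sites, the two functions in (4) determine the asymptotic behavior of the remainder series. Clusters decide whether it converges. Clusters and gaps together decide how fast its best reweighting converges.

The results have limits. The factors $n^{\pm C}$ make Proposition 4 uninformative for a handful of terms. The lower bound applies to linear combinations of remainder terms, and does not cover methods that rebuild the kernel from the observed sites. On a domain with a boundary we have proved only the divergence half of the threshold. Whether the boundary raises the critical nugget, and what happens under preferential sampling, remain open.

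## Appendix

Constants $c,C>0$ may change from line to line. We write "whp" for "with probability tending to one".

**Proof of Lemma 1.** Let $g_0=\sup_{\|u\|_*=1}\|u\|_\infty^2$, which is finite because $m>d/2$. Write $T_\pm(u,\theta)$ for the expression optimized in (4).

For (b), we use $e^{-|x|}x^2/2\le\psi(x)\le e^{|x|}x^2/2$. Taking $\theta=\sqrt{2r/\kappa}$ gives the upper bound. For the lower bound, fix $u$ and $\theta_0>0$. If $\theta\le\theta_0$, then $T_\pm\ge e^{-\theta_0g_0/2}(2r\int u^4)^{1/2}$. If $\theta>\theta_0$, convexity gives $T_\pm\ge\theta_0^{-1}\int\psi(\pm\theta_0u^2)>0$. Let $r\to0$, then $\theta_0\to0$, and optimize over $u$. These bounds also show that $t_\pm>0$.

By (4), $t_\pm(r)$ is nondecreasing and $t_\pm(r)/r$ is nonincreasing, which gives continuity. For $x\ge0$ and $s\ge1$ we have $\psi(-x)\le\psi(x)$ and $\psi(sx)\ge s^2\psi(x)$. Hence $t_-\le t_+$ and $t_+(s^2r)\ge s\,t_+(r)$.

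Since $\psi(\theta u^2)\le u^2e^{\theta g_0}/g_0$, the choice $\theta=g_0^{-1}\log r$ gives $t_+\le Cr/\log r$ for large $r$. A fixed $u$ has $T_+\ge\{r+c\psi(c\theta)\}/\theta$. Treating $c\theta\le\log r$ and $c\theta>\log r$ separately gives the reverse bound.

For $t_-$, put $H=1-\int u^2$. Then

$$
T_-(u,\theta)=1-H-\frac1\theta\Big\{\int(1-e^{-\theta u^2})-r\Big\}.
$$

Letting $\theta\to\infty$ shows that $\inf_\theta T_-\le1-H$. The Gagliardo–Nirenberg inequality gives $\|u\|_\infty^2\le CH^{d/(2m)}$. If $H\le\min(1/2,cr^{-2m/d})$, then $8ru^2\le1$, and $\theta=8r$ gives $T_-\le7/8$. Thus $1-t_-\ge\min(1/8,cr^{-2m/d})$. Conversely, a smooth bump dilated to have support of volume $r$ has $H\le Cr^{-2m/d}$ and $T_-\ge1-H$ for all $\theta$. This completes (a) and (c).

Finally, if $r$ exceeds the right side of (5), some $u$ has $T_+\ge1$ for all $\theta$, so $t_+(r)\ge1$. If $r$ is below it, every $u$ has $T_+<1$ for some $\theta$, so $t_+(r)\le1$. Part (d) follows. □

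The remaining proofs use the bandwidth as the unit of length. Put $L=1/h$ and $x_i=\mathbf s_i/h$, so that $V=L^d$. For $\ell\ge1$, let $\mathbb T_\ell$ be the torus of side $\ell$, and let $\mathcal H_\ell$ be the space of real functions on it with norm

$$
\|u\|_\ell^2=\ell^{-d}\sum_{\xi\in(2\pi/\ell)\mathbb Z^d}p(\xi)|\hat u(\xi)|^2,\qquad p(\xi)=1+(a^2h^2+|\xi|^2)^m.
$$

Here $\hat u$ is the Fourier integral over $\mathbb T_\ell$. We have $\|u\|_\infty\le C\|u\|_\ell$, uniformly in $\ell$. After rescaling, $\langle u,v\rangle_L=V\langle u,v\rangle_\lambda$, and

$$
\langle Au,v\rangle_L=\int uv\,d\mu,\qquad \mu=\frac1N\sum_i\delta_{x_i}-dx.
$$

Write $r=r_n$. It suffices to argue along subsequences on which $r\to r_0\in[0,\infty)$. Put $\psi_r(x)=r^{-1}\psi(\sqrt r\,x)$ and $\psi_0(x)=x^2/2$, and define

$$
\Phi(g)=\inf_{\theta>0}\frac1\theta\Big\{1+\int\psi_{r_0}(\theta g)\Big\},\qquad \alpha_\pm=\sup_{\|u\|_*\le1}\Phi(\pm u^2).
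$$

By Lemma 1, $t_\pm(r)/\sqrt r\to\alpha_\pm\in(0,\infty)$. Convexity of $\psi_{r_0}$ makes $\Phi$ sublinear, and $\Phi(g)\le C(\|g\|_2+\|g\|_\infty)$. Thus $\Phi$ is continuous on $L^2\cap L^\infty$, and the supremum may be restricted to smooth compactly supported $u$ with $\|u\|_*<1$.

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994, Theorem 3.4). If the $D_i$ are independent and centered, $\|D_i\|\le B$ and $\sum_i\mathbb E\|D_i\|^2\le S^2$, then

$$
\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2S^2+Bx}\Big). \tag{8}
$$

Proposition 2 needs two lemmas. Fix a real smooth function $\chi_0$ supported in $(-1/4,1/4)^d$ with $\int\chi_0^2=1$, and let $\chi=\chi_0(\cdot/\ell)$. A product with $\chi$ can be read as a function on $\mathbb R^d$ or on any torus of side at least $\ell$.

**Lemma 5.** *Let $1\le\ell\le L'$, $\phi\in\mathcal H_\ell$ and $v\in\mathcal H_{L'}$. With $C$ independent of $\ell$, $L'$ and $h\le1$,*

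$$
\ell^{-d}\int_{\mathbb T_{L'}}\|\chi\,v(\cdot+z)\|_*^2\,dz\le(1+C/\ell)\|v\|_{L'}^2, \tag{9}
$$

$$
\ell^{-d}\int_{\mathbb T_\ell}\|\chi\,\phi(\cdot+z)\|_{L'}^2\,dz\ge(1-C/\ell)\|\phi\|_\ell^2,\qquad \|\chi\phi\|_{L'}\le C\|\phi\|_\ell, \tag{10}
$$

$$
|\langle\phi,\chi v\rangle_\ell-\langle\chi\phi,v\rangle_{L'}|\le(C/\ell)\|\phi\|_\ell\|v\|_{L'}. \tag{11}
$$

**Proof.** Since $m>1/2$, we have $|\nabla p|\le Cp$ and $p(\xi)\asymp(1+|\xi|)^{2m}$. Hence

$$
|p(\xi)-p(\zeta)|\le C|\xi-\zeta|(1+|\xi-\zeta|)^{2m}\min\{p(\xi),p(\zeta)\}.
$$

Put $\Omega(\xi)=\ell^d(1+\ell|\xi|)^{-d-1}$. The rapid decay of $\hat\chi_0$ gives $|\hat\chi|\le C\Omega$ and

$$
|p(\xi)-p(\zeta)|\,|\hat\chi(\zeta-\xi)|\le(C/\ell)\min\{p(\xi),p(\zeta)\}\,\Omega(\zeta-\xi). \tag{12}
$$

The integral of $\Omega$ is bounded. So is $\ell'^{-d}$ times its sum over any translate of $(2\pi/\ell')\mathbb Z^d$, for every $\ell'\ge\ell$.

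Let $\xi$ range over the frequencies of $\mathbb T_{L'}$, and in sums let $\zeta$ range over those of $\mathbb T_\ell$. By Parseval's identity, the left side of (9) is at most

$$
L'^{-d}\sum_\xi|\hat v(\xi)|^2\,(2\pi\ell)^{-d}\int p(\zeta)|\hat\chi(\zeta-\xi)|^2d\zeta,
$$

and the average in (10) equals

$$
\ell^{-d}\sum_\zeta|\hat\phi(\zeta)|^2\,(\ell L')^{-d}\sum_\xi p(\xi)|\hat\chi(\xi-\zeta)|^2.
$$

In both expressions the inner weights on $p$ have total mass one, because $\int\chi^2=\ell^d$. By (12), the inner averages are $p(\xi)(1+O(1/\ell))$ and $p(\zeta)(1+O(1/\ell))$, respectively.

The difference in (11) equals

$$
(\ell L')^{-d}\sum_{\zeta,\xi}\{p(\zeta)-p(\xi)\}\,\overline{\hat\phi(\zeta)}\,\hat v(\xi)\,\hat\chi(\zeta-\xi).
$$

Now (12) and the Cauchy–Schwarz inequality with weight $\Omega$ give (11). The same argument with $p(\xi)$ in place of the braces gives $|\langle\chi\phi,v\rangle_{L'}|\le C\|\phi\|_\ell\|v\|_{L'}$, which completes (10). □

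**Proof of Proposition 2(a).** Fix $\ell$. Choose at most $CV$ cubes $Q$ of side $\ell$ such that every cube of side $\ell/2$ in $\mathbb T_L$ lies in one of them. Set

$$
\Lambda_\pm(Q)=\sup\Big\{\pm\int v^2d\mu:\ \operatorname{supp}v\subset Q,\ \|v\|_*\le1\Big\}.
$$

Since $\ell^{-d}\int\chi(x-z)^2dz=1$, inequality (9) gives

$$
\pm\int u^2d\mu\le(1+C/\ell)\,\|u\|_L^2\,\max_Q\Lambda_\pm(Q). \tag{13}
$$

Fix $m'\in(d/2,m)$. The Sobolev space $H^{m'}(\mathbb R^d)$ is an algebra, and point masses have bounded norm in its dual. By Rellich's theorem, the squares $v^2$ above form a relatively compact subset of $H^{m'}$. If $v_1^2,\dots,v_P^2$ is an $\epsilon$-net for this set, then

$$
\Lambda_\pm(Q)\le\max_j\Big(\pm\int v_j^2d\mu\Big)+\epsilon\|1_Q\mu\|_{H^{-m'}}.
$$

We use translates of the same net for all cubes.

Apply (8) with $B=C/N$ and $S^2=C\ell^d/N$. Since $Nr=\log V$ and $r$ is bounded, there is a $K$, independent of $\epsilon$, such that $\|1_Q\mu\|_{H^{-m'}}\le K\sqrt r$ except with probability $2V^{-2}$.

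For $g=\pm v_j^2$, the inequality $1+x\le e^x$ gives

$$
\mathbb E\exp\Big(\theta N\sqrt r\int g\,d\mu\Big)\le\exp\Big(N\int\psi(\theta\sqrt r\,g)\Big)=V^{\int\psi_r(\theta g)}.
$$

As $\Phi(g)\le\alpha_\pm$, some $\theta>0$ has $\theta(\alpha_\pm+\epsilon)>1+\int\psi_{r_0}(\theta g)$. It follows that $\int g\,d\mu>(\alpha_\pm+\epsilon)\sqrt r$ with probability $o(1/V)$.

A union bound now gives $\max_Q\Lambda_\pm(Q)\le(\alpha_\pm+\epsilon+K\epsilon)\sqrt r$ whp. In (13), take $\ell$ large and then $\epsilon$ small. □

The next lemma shows that one cell of the domain has a small but sufficient chance of producing an eigenvalue near any prescribed value. For a configuration $X$ of points in $\mathbb T_\ell$, put $\mu_X=N^{-1}\sum_{x\in X}\delta_x-dx$, and define $A_X$ on $\mathcal H_\ell$ by $\langle A_Xu,v\rangle_\ell=\int uv\,d\mu_X$.

**Lemma 6.** *Let $\ell\to\infty$ with $\log\ell=o(\log n)$. Let $X$ consist of $n_0$ independent uniform points of $\mathbb T_\ell$, where*

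$$
|n_0/(N\ell^d)-1|\le\sqrt r\,\ell^{-1/4}. \tag{14}
$$

*Fix a sign and $0<\delta<\alpha_\pm/2$. There is a $c>0$ such that the following holds for all large $n$, uniformly in $n_0$ and in $y\in[\delta,\alpha_\pm-\delta]$. With probability at least $V^{-1+c}$, the operator $\pm A_X$ has an eigenvalue within $\sqrt r/\ell$ of $y\sqrt r$, with an eigenfunction satisfying $\|\phi\|_\ell=1$ and $\|\chi\phi\|_L\ge1/2$.*

**Proof.** Let $\rho(X)$ be the supremum of the spectrum of $\pm A_X$. It is an eigenvalue whenever it is positive.

*Step 1: $\rho(X)$ is usually small.* Apply (13) on $\mathbb T_\ell$ with unit cubes. It gives $\|A_X\|\le C\max_Q\|1_Q\mu_X\|_{H^{-m'}}$, a maximum over $C\ell^d=V^{o(1)}$ cubes. By (14), the mean of $1_Q\mu_X$ has norm $o(\sqrt r)$. By (8), a deviation of $\epsilon\sqrt r$ from this mean has probability at most $2V^{-c(\epsilon)}$. Hence

$$
\mathbb P(\rho(X)<\delta\sqrt r)\to1. \tag{15}
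$$

*Step 2: $\rho(X)$ is sometimes large.* Choose a smooth compactly supported $u$ with $\|u\|_*<1$ and $w_0=\Phi(g)>\alpha_\pm-\delta$, where $g=\pm u^2$. Convergence of Riemann sums gives $\|u\|_\ell\le1$ for large $n$. Put $W=r^{-1/2}\int g\,d\mu_X$. For each real $\theta$, (14) gives

$$
\begin{aligned}
\log\mathbb E\,V^{\theta W}&=n_0\log\Big(1+\ell^{-d}\int(e^{\theta\sqrt r g}-1)\Big)-\theta N\sqrt r\int g\\
&=\{f(\theta)+o(1)\}\log V,\qquad f(\theta)=\int\psi_{r_0}(\theta g).
\end{aligned}
$$

The function $f$ is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives $\mathbb P(W\in O)\ge V^{-\inf_Of^*-o(1)}$ for open sets $O$, where $f^*(w)=\sup_\theta\{\theta w-f(\theta)\}$.

Since $f\ge0$, the definition of $\Phi$ gives $f^*(w_0)\le1$, and $f^*(0)=0$. By convexity, $f^*<1$ on $[0,w_0)$. Consequently, for some $c_1>0$,

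$$
\mathbb P\big(W>\alpha_\pm-\delta\big)\ge V^{-1+c_1}. \tag{16}
$$

On this event $\rho(X)>(\alpha_\pm-\delta)\sqrt r$.

*Step 3: $\rho(X)$ takes the intermediate values.* We interpolate between two independent copies of $X$, as in the usual proofs of Poincaré inequalities. Write $X=(x_1,\dots,x_{n_0})$, and let the $z_i$ be independent and uniform on $[-\ell/2,\ell/2)^d$, independently of $X$. For $j=0,\dots,M$, let $X(j)$ have points

$$
x_i(j)=x_i+\min\{1,(jn_0/M-i+1)_+\}\,z_i.
$$

Each $X(j)$ has the law of $X$, and $X(0)$ and $X(M)$ are independent.

Let $K_x\in\mathcal H_\ell$ represent evaluation at $x$, and put $\beta=\min(\nu,1)/2$. The Fourier series of $K_x$ gives $\|K_x\|_\ell\le C$ and $\|K_x-K_{x'}\|_\ell\le C|x-x'|^\beta$. For fixed $j$,

$$
A_{X(j)}-A_{X(j-1)}=\sum_iD_i,\qquad D_i=\frac1N\big(K_{x_i(j)}\otimes K_{x_i(j)}-K_{x_i(j-1)}\otimes K_{x_i(j-1)}\big).
$$

The $D_i$ are independent and centered. Their Hilbert–Schmidt norms are at most $CN^{-1}(\ell\Delta_i)^\beta$, where $\Delta_i$ is the length of $[i-1,i]\cap[(j-1)n_0/M,jn_0/M]$. At most $n_0/M$ of these lengths equal one, and at most two others are nonzero. Thus

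$$
\sum_i\Delta_i^{2\beta}\le n_0/M+2(n_0/M)^{2\beta}\le3n_0M^{-2\beta}.
$$

We can therefore apply (8) with $B^2=S^2=C\ell^{d+1}M^{-2\beta}/N$ and $x=\sqrt r/\ell$. Take

$$
M=\big\lceil(\ell^{(d+3)/2}\log V)^{1/\beta}\big\rceil=V^{o(1)}.
$$

Then $x/S\ge c(\log V)^{3/2}$. Except with probability $MV^{-2}$, every step changes $\rho$ by at most $\sqrt r/\ell$.

By (15), (16) and independence, $\rho(X(0))<y\sqrt r<\rho(X(M))$ with probability at least $V^{-1+c_1}/2$. If all steps are small as well, some $\rho(X(j))$ is within $\sqrt r/\ell$ of $y\sqrt r$. Hence

$$
(M+1)\,\mathbb P\big(|\rho(X)-y\sqrt r|\le\sqrt r/\ell\big)\ge\tfrac12V^{-1+c_1}-MV^{-2}.
$$

*Step 4: positioning the eigenfunction.* If $\phi$ is a unit eigenfunction for $X$, then $\phi(\cdot+z)$ is one for $X-z$, with the same eigenvalue. By the two bounds in (10), $\|\chi\phi(\cdot+z)\|_L\ge1/2$ for at least a fixed positive fraction of the points $z\in\mathbb T_\ell$. The law of $X$ is translation invariant, so imposing this condition costs only a constant factor in probability. □

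**Proof of Proposition 2(b).** Choose $\ell$ such that $L/\ell$ is an integer, $\ell\eta_n\to\infty$ and $\log\ell=o(\log n)$. Divide $\mathbb T_L$ into $V^{1-o(1)}$ cells of side $\ell$. By (8), all cell counts satisfy (14) whp. Given the counts, the cells contain independent uniform configurations.

For a given sign and $y$, the conditional probability that the event of Lemma 6 occurs in no cell is at most $\exp(-V^{c-o(1)})$. So whp, for both signs and every $y$ in a grid of mesh $1/\ell$, it occurs in some cell.

Center such a cell at the origin. Let $X$ be its configuration, and let $A_X\phi=t\phi$ be the eigenpair given by the lemma. Since $\mu=\mu_X$ on the support of $\chi$, every $v\in\mathcal H_L$ satisfies

$$
\langle A(\chi\phi),v\rangle_L=\int\phi\,\chi v\,d\mu_X=t\langle\phi,\chi v\rangle_\ell.
$$

By (11), $\|(A-t)(\chi\phi)\|_L\le C\sqrt r/\ell$, while $\|\chi\phi\|_L\ge1/2$. As $A$ is compact and self-adjoint, it has an eigenvalue within $C\sqrt r/\ell$ of $t$. The claim follows because $\ell\eta_n\to\infty$ and the $\delta$ of Lemma 6 is arbitrary. □

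**Proof of Proposition 3.** The norm

$$
\|\mathscr R_n\|=\sup_{u\ne0}\frac{|\int u^2d(F-F_n)|}{\int u^2dF+\lambda\langle u,u\rangle}
$$

is nonincreasing in $\tau^2$. Above $\tau_c^2$ it is less than one, so the Neumann series for $(1-\mathscr R_n)^{-1}$ converges in operator norm. This gives the first half of (a).

Below $\tau_c^2$ the norm is at least one. Since all eigenvalues of $A$ exceed $-1$, its largest eigenvalue $t$ is at least one. A unit eigenfunction $\phi$ has $\int\phi^2dF_n>0$, so $\phi(\mathbf s_i)\ne0$ for some $i$. Then

$$
\big(\mathscr R_n^{2j}G_\lambda(\cdot,\mathbf s_i)\big)(\mathbf s_i)=\|\mathscr R_n^jG_\lambda(\cdot,\mathbf s_i)\|_\lambda^2\ge t^{2j}\phi(\mathbf s_i)^2,
$$

and (3) diverges. By (2), $\langle\hat Z,\phi\rangle_\lambda=(1+t)^{-1}n^{-1}\sum_iY_i\phi(\mathbf s_i)$, which is almost surely nonzero. The error after $J$ terms is $\mathscr R_n^{J+1}\hat Z$. Divided by $(-t)^{J+1}$, it converges to a nonzero eigenfunction with eigenvalue $t$. This limit is continuous and nonzero at some site, so $e_J\not\to0$.

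For (b), fix $w>0$ and take $\tau^2=c_0n^{-2\nu/d}(w^{-1}\log n)^{1+2\nu/d}$. Then $V=wn/\log n$ and $r_n\to w$. By Proposition 2, $\|\mathscr R_n\|\to t_+(w)$ in probability. This limit is below one for $w<r_*$ and above one for $w>r_*$, and (6) follows by monotonicity.

For (c), the proof of (a) is unchanged. Take $w>r_*$, and choose $\delta$ so small that $(\alpha_+-\delta)\sqrt w>1$. By (16) and the conditional independence of the cells, whp some cell contains a translate of the function $u$ of Step 2 with $\int u^2d\mu>1$. This translate is supported inside the domain. Its rescaled squared norm in the nonperiodic model is therefore $(2\pi)^{-d}\int p|\hat u|^2$, which tends to $\|u\|_*^2<1$. Hence $\|\mathscr R_n\|>1$ whp. □

Proposition 4 needs one further lemma. An eigenfunction associated with a gap in the network could be almost invisible at the sites, and hence absent from the data. We show that this does not happen. Put $|\phi|_n^2=N^{-1}\sum_i\phi(x_i)^2$. From here on, exponents of $n$ depend only on $d$ and $\nu$.

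**Lemma 7.** *Under the LS assumption, whp every eigenpair $A\phi=t\phi$ with $\|\phi\|_L=1$ and $|t|\ge1/N$ satisfies $|\phi|_n\ge n^{-C}$.*

**Proof.** We have $t=|\phi|_n^2-\|\phi\|_2^2$, which settles the case $t>0$. Suppose that $t\le-1/N$, so that $\|\phi\|_2^2\ge1/N$. Testing the eigenvalue equation against a Fourier mode gives

$$
|1+tp(\xi)|\,|\hat\phi(\xi)|=\Big|\frac1N\sum_i\phi(x_i)e^{-i\xi\cdot x_i}\Big|\le\sqrt V\,|\phi|_n. \tag{17}
$$

Call a level set of $p$ in $(2\pi/L)\mathbb Z^d$ a shell. The values of $p$ have the form $1+h^{2m}(a^2+4\pi^2j)^m$ with $j$ a nonnegative integer. There are thus at most $n^C$ shells with $p\le2N$, and their values differ by at least $n^{-C}$. If $p>2N$, then $|1+tp|\ge p/(2N)$.

It follows that $|1+tp|\ge n^{-C}p$ except on at most one shell, and that this shell has $p\le2N$. Let $\phi_0$ be the projection of $\phi$ on it, or zero if there is none. Summing (17) over the other frequencies gives

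$$
\|\phi-\phi_0\|_\infty\le n^C|\phi|_n. \tag{18}
$$

A line meets a sphere at most twice. A shell with $p\le2N$ therefore contains

$$
D\le C(LN^{1/(2m)})^{d-1}\le Cn/L
$$

frequencies. The real trigonometric polynomials on the shell have a basis, orthonormal for the uniform distribution, whose squares sum to $D$.

For any such space, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) states that $|v|_n^2\ge\|v\|_2^2/2$ for all its elements $v$, except with probability $De^{-n/(8D)}$. Since $L\ge n^c$, this holds whp for all these shells at once. Then

$$
|\phi|_n\ge|\phi_0|_n-\sqrt V\|\phi-\phi_0\|_\infty\ge\tfrac12\|\phi\|_2-2\sqrt V\|\phi-\phi_0\|_\infty.
$$

Together with (18) and $\|\phi\|_2^2\ge1/N$, this proves the lemma. □

**Proof of Proposition 4.** By (2), the errors of the linear combinations defining $e_J^*$ are exactly the functions $q(A)\hat Z$, where $q$ is a real polynomial of degree at most $J+1$ with $q(-1)=1$. The original series corresponds to $q(t)=(-t)^{J+1}$.

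Write $\|q\|_E=\sup_E|q|$. We show that for each $\epsilon>0$, whp, all $J\le J_n$ and all $q$ of degree at most $J+1$ satisfy

$$
n^{-C}e^{-\epsilon(J+1)}\|q\|_I\le\|q(A)\hat Z\|_{L^2(F)}\le n^Ce^{\epsilon(J+1)}\|q\|_I. \tag{19}
$$

We use two classical inequalities for a polynomial of degree at most $j$ on an interval $K$ (Borwein and Erdélyi, 1995, Section 5.1). Markov's inequality is $\|q'\|_K\le2j^2\|q\|_K/|K|$. Remez's inequality is $\|q\|_K\le T_j(2|K|/|E|-1)\|q\|_E$ for measurable $E\subset K$, where $T_j$ is the Chebyshev polynomial.

Fix $\delta$ so small that $I^\delta$ stays bounded away from $-1$, which is possible by Lemma 1(a). Apply Proposition 2 with $\eta_n=(J_n+\log n)^{-3}$. Using only the sites, we can whp select a set $\mathcal T\subset I_\delta$ of at most $n$ eigenvalues that is $C\eta_n\sqrt r$-dense in each component of $I_\delta$. Markov's inequality gives $\|q\|_{I_\delta}\le2\|q\|_{\mathcal T}$ for large $n$. Remez's inequality then gives

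$$
\|q\|_I\le\|q\|_{I^\delta}\le2e^{C\sqrt\delta(J+1)}\|q\|_{\mathcal T}\le2e^{C\sqrt\delta(J+1)}\|q\|_I. \tag{20}
$$

For each $t\in\mathcal T$ choose a unit eigenfunction $\phi_t$. Since $N\sqrt r\to\infty$, we have $|t|\ge1/N$ for large $n$. Given the sites,

$$
\langle\hat Z,\phi_t\rangle_L=\frac1{N(1+t)}\sum_iY_i\phi_t(x_i)
$$

is Gaussian, with variance at least $\tau^2|\phi_t|_n^2/\{N(1+t)^2\}$. By Lemma 7 and the LS assumption, this is at least $n^{-C}$. A union bound shows that whp $|\langle\hat Z,\phi_t\rangle_L|\ge n^{-C}$ for all $t\in\mathcal T$. Also, by (2) and Proposition 2(a), whp

$$
\|\hat Z\|_L\le C\|\hat Z_{EK}\|_L\le CN^{-1}\sum_i|Y_i|\le n^C.
$$

None of these events involves $q$.

Put $f=q(A)\hat Z$. For $t\in\mathcal T$,

$$
n^{-C}|q(t)|\le|\langle f,\phi_t\rangle_L|=\frac1{|t|}\Big|\int f\phi_t\,d\mu\Big|\le CNV\|f\|_\infty.
$$

With (20) and the spectral theorem, this gives

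$$
\|q\|_{I^\delta}\le n^Ce^{C\sqrt\delta(J+1)}\|f\|_\infty,\qquad \|f\|_L\le n^C\|q\|_{I^\delta}. \tag{21}
$$

The second inequality and (20) prove the upper bound in (19), once $\delta$ is small.

For the lower bound, split the Fourier series of $f$ at frequency $R\ge1$. The Cauchy–Schwarz inequality gives $\|f\|_\infty\le CR^{d/2}\|f\|_2+CR^{-\nu}\|f\|_L$. Taking $R^m=\|f\|_L/\|f\|_2$ yields

$$
\|f\|_\infty\le C\|f\|_2^{\nu/m}\|f\|_L^{1-\nu/m}.
$$

Substituting in (21) and cancelling a power of $\|q\|_{I^\delta}$, we obtain $\|q\|_{I^\delta}\le n^Ce^{C\sqrt\delta(J+1)}\|f\|_2$. Since $\|f\|_2^2=V\|f\|_{L^2(F)}^2$, this proves (19).

For $q(t)=(-t)^{J+1}$ we have $\|q\|_I=t_+^{J+1}$. By the extremal property of Chebyshev polynomials, the minimum of $\|q\|_I$ over polynomials of degree at most $J+1$ with $q(-1)=1$ is

$$
\frac{2}{\gamma^{J+1}+\gamma^{-(J+1)}}\in[\gamma^{J+1},2\gamma^{J+1}],\qquad \gamma=\gamma(r_n).
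$$

It is attained by a rescaled $T_{J+1}$, which is nonrandom. Inserting these two values in (19) gives the bounds on $e_J$ and $e_J^*$. Finally, (7) follows because $t_+(r_n)$ and $\gamma(r_n)$ lie between $cn^{-1/2}$ and $C$. □

## References

Borwein, P., Erdélyi, T., 1995. Polynomials and Polynomial Inequalities. Springer, New York.

Cheng, T.S., Lucchi, A., Dokmanić, I., Kratsios, A., Belius, D., 2023. A theoretical analysis of the test error of finite-rank kernel ridge regression. arXiv:2310.00987.

Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, second ed. Springer, New York.

Driscoll, T.A., Toh, K.-C., Trefethen, L.N., 1998. From potential theory to matrix iterations in six steps. SIAM Rev. 40, 547–578.

Fischer, S., Steinwart, I., 2020. Sobolev norm learning rates for regularized least-squares algorithms. J. Mach. Learn. Res. 21 (205), 1–38.

Friedberg, R., Luttinger, J.M., 1975. Density of electronic energy levels in disordered systems. Phys. Rev. B 12, 4460–4474.

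Gärtner, J., König, W., 2000. Moment asymptotics for the continuous parabolic Anderson model. Ann. Appl. Probab. 10, 192–217.

Hou, Y., Li, Y., 2026. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

Hsu, Y.-S., Labbé, C., 2021. Asymptotic of the smallest eigenvalues of the continuous Anderson Hamiltonian in $d\le3$. arXiv:2108.12230.

Kleiber, W., Nychka, D.W., 2015. Equivalent kriging. Spat. Stat. 12, 31–49.

Nychka, D., 1995. Splines as local smoothers. Ann. Statist. 23, 1175–1197.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679–1706.

Silverman, B.W., 1984. Spline smoothing: the equivalent variable kernel method. Ann. Statist. 12, 898–916.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.
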